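# Source density estimation in MEG under unknown light-tailed noise of any power: exact recovery and minimax rates for generic lead-fields

Claude

*Autonomous unpublished manuscript*

**Keywords:** Magnetoencephalography; Source reconstruction; Non-Gaussian; Blind deconvolution; Minimax rate

## Abstract

The non-Gaussian beamformer of Mohseni et al. (2014) returns the probability density function (pdf) of a source when the noise power tends to zero and the lead-fields are linearly independent. We remove both requirements. The source must be independent of the disturbance (interference plus noise), whose unknown distribution may have any power and any dependence across $N\ge2$ sensors. We assume that the disturbance has all exponential moments, and that either the source or the disturbance has a moment generating function of order less than two. Order one means bounded, and order two means sub-Gaussian. For all but countably many lead-field directions, the source pdf is then an explicit function of the measurement distribution.

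We also bound the minimax integrated mean square error from $T$ independent samples, averaged over the lead-field direction. For sources of order $a<2$ in a sufficiently large Sobolev class of smoothness $\beta$, and disturbances of order $b\in[a,2]$, its exact order is $(\log T)^{-\min(\beta,2)(2-a)/b}$. If $b<2$, a bounded first moment of the source suffices, and the rate is that for $a=b$ up to a power of $\log\log T$. Uniform consistency is impossible if $a=b=2$, or if only finitely many moments of the disturbance are bounded. The estimator is not claimed to be computationally efficient.

## Introduction

Magnetoencephalography (MEG) follows neural activity on a millisecond scale, but each sensor records a mixture of many sources and of noise. A single source is commonly extracted with a beamformer built from the measurement covariance (Van Veen et al., 1997). Such filters make no use of the non-Gaussian shape of the data.

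Mohseni et al. (2014) proposed to estimate the whole source pdf by restricting the measurement pdf to the line spanned by the lead-field. Their Theorem 1 states that this is exact for independent sources with linearly independent lead-fields, in the limit of zero noise. Their Theorem 2 analyses a kernel estimator in the same limit. Linear independence allows no more sources than sensors. At a fixed noise level, their Eq. (32) shows that the method returns a blurred pdf.

Several methods allow the noise to persist by assuming that it has a special structure. Sums of finitely many independent scalar factors are treated by Kagan et al. (1973), Eriksson and Koivunen (2004) and Bonhomme and Robin (2010). Gaussian noise of unknown variance is treated by Matias (2002), and symmetric noise by Delaigle and Hall (2016). Chakraborty and Dunson (2026) estimate a latent pdf under independent Gaussian sensor noise as the number of sensors grows.

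The closest results use two measurements with independent errors (Kotlarski, 1967; Li and Vuong, 1998; Comte and Kappus, 2015). Building on Gassiat et al. (2022), Capitao-Miniconi et al. (2024) showed that, for a light-tailed source, nothing else need be assumed about the errors. They obtained the minimax rate $(\log\log T/\log T)^{2\beta}$ for bounded sources. In MEG, however, background activity reaches all sensors, so the errors are dependent.

Here we impose no independence, symmetry or parametric form within the disturbance. Instead we use tail conditions and a generic lead-field direction. If the disturbance has all exponential moments, and it or the source has order less than two, the source pdf can be recovered exactly outside a countable set of directions (Theorem 1). For independent samples, we bound the direction-averaged error uniformly over all disturbances with a given tail bound (Theorem 2). This bound is optimal for sources of order $a<2$ and disturbances of order $b\in[a,2]$ (Theorem 3). To our knowledge, these are the first rates for a disturbance restricted only by its tails.

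The identification argument adapts two ideas from blind deconvolution: separation of zero sheets (Lane and Bates, 1987) and channels without common zeros (Xu et al., 1995). The main new steps are quantitative. We bound the proportion of directions along which a disturbance can nearly imitate a source. We also construct a single prior on disturbances that hides part of a source in every direction.

The **Methods** section gives the model, the recovery formula and the estimator. The **Results** section gives examples, and **Summary and discussion** compares the results with related methods. The theorems are stated and proved in the **Appendix**.

## Methods

### Problem formulation

The measurement at $N\ge2$ sensors is

$$y=fs+\eta. \tag{1}$$

The lead-field $f\in\mathbb R^N$ is known and scaled to unit length. The source $s$ has zero mean and pdf $g$. It is independent of the disturbance $\eta$, whose law $P$ is unknown. We observe independent copies $y_1,\dots,y_T$ of $y$. One special case is the *independent-source model*

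$$\eta=\sum_{j=2}^q f_js_j+n, \tag{2}$$

in which $s_2,\dots,s_q,n$ are independent with zero mean, and $n$ is Gaussian with any covariance, possibly zero. The number $q$ may exceed $N$, and the $f_j$ are unknown.

We write $|\cdot|$ for the Euclidean norm, $\top$ for transposition without conjugation, and $f^\perp=\{w\in\mathbb C^N:f^\top w=0\}$. The transform of a random vector $X$, or of its law, is $\Phi_X(\xi)=E\exp(\xi^\top X)$. We say that $X$ has *order* $\rho\ge1$, with constant $B$, if

$$\Phi_X(\lambda)\le\exp\{B(1+|\lambda|^\rho)\}\quad\text{for all real }\lambda. \tag{3}$$

Then $\Phi_X$ is entire, and $|\Phi_X|$ obeys the same bound at complex arguments. Tails $\exp(-c|x|^p)$ with $p>1$ give order $p/(p-1)$.

Fix $A,B,L,\beta>0$ and put $\gamma=\min(\beta,2)$. Let $\mathcal N_b$ contain all zero-mean laws on $\mathbb R^N$ of order $b$ with constant $B$. Among zero-mean pdfs satisfying

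$$\int(1+u^2)^\beta|\Phi_g(iu)|^2\,du\le L, \tag{4}$$

let $\mathcal S_a$ contain those of order $a$ with constant $A$, and let $\mathcal S_*$ contain those with $E|s|\le A$.

For an estimator $\hat g$ based on $f$ and the data, the integrated mean square error is $\mathrm{IMSE}_f(g,P)=E\|\hat g-g\|_2^2$. An interferer with the same lead-field $f$ cannot be told apart from the source. Hence the worst case over $P$ at a fixed $f$ is uninformative. We fix $(g,P)$ first and average over the uniform probability measure $\omega$ on the unit sphere:

$$\mathcal R_T(\mathcal S,\mathcal N)=\inf_{\hat g}\ \sup_{g\in\mathcal S,\,P\in\mathcal N}\int \mathrm{IMSE}_f(g,P)\,\omega(df). \tag{5}$$

### The non-Gaussian beamformer at a fixed noise level

If $\eta$ has a bounded continuous pdf $g_\eta$, the measurement pdf satisfies

$$g_y(fs)=\int g(s-u)\,g_\eta(fu)\,du .$$

Restriction to the lead-field therefore convolves $g$ with an unknown function. Further samples do not reduce this bias.

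### Recovery of the source pdf from common zeros

Wherever the transforms exist, Eq. (1) gives

$$\Phi_y(\zeta f+w)=\Phi_g(\zeta)\,\Phi_P(\zeta f+w),\qquad w\in f^\perp. \tag{6}$$

Each $w$ provides a function of $\zeta$, and all these functions share the factor $\Phi_g$. When $\Phi_P$ is entire, we call $f$ *regular* for $P$ if $\Phi_P$ does not vanish identically on any hyperplane $\zeta f+f^\perp$, $\zeta\in\mathbb C$. For multiplicities $\mu(\zeta)\ge0$, define

$$\Pi_\mu(z)=\prod_{\zeta:\,\mu(\zeta)>0}\big[(1-z/\zeta)e^{z/\zeta}\big]^{\mu(\zeta)}. \tag{7}$$

Theorem 1 shows that, for regular $f$ and a source of order less than two, $\Phi_g$ is this product over the common zeros in Eq. (6). If instead the disturbance has order less than two, a similar product gives the transform of $f^\top\eta$, which can be divided out.

### Correlated sources

Sources correlated with $s$ can be handled if their lead-fields are known. We project the data onto the orthogonal complement of those lead-fields. Eq. (1) then holds again after rescaling, provided that the complement has dimension at least two, $f$ is not projected to zero, and $s$ is independent of the remaining disturbance.

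### Estimation from a finite sample

We treat two cases.

- **Case I.** $\mathcal S=\mathcal S_a$, with $1\le a<2$ and $a\le b<\infty$. Put $\ell=\log T$.
- **Case II.** $\mathcal S=\mathcal S_*$, with $1\le b<2$. Put $\ell=\log T/\log\log T$.

For a small constant $c_0>0$ depending only on the class parameters and $N$, set

$$\varepsilon=T^{-1/(8N)},\qquad \delta=e^{-\ell/(200N)},\qquad R_T=c_0\ell^{1/b},\qquad \varrho_T=5\sqrt N R_T .$$

Let $\Omega$ be the ball $|\xi|\le\varrho_T$, taken in $\mathbb C^N$ in Case I and in $i\mathbb R^N$ in Case II. We measure regularity by the radius

$$r(f,P)=\min\Big\{R_T,\ \inf\big\{|\zeta|:\sup_{w\in f^\perp,\ |w|\le2R_T}|\Phi_P(\zeta f+w)|\le2\delta\big\}\Big\}. \tag{8}$$

Fix a sequence $(g_j,P_j)$ that is dense in $\mathcal S\times\mathcal N_b$ for locally uniform convergence of the transforms. In Case II, $\Phi_g$ is considered on $i\mathbb R$ only. Among the pairs that fit the data, the estimator selects one with nearly the largest radius.

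**Algorithm 1.** Estimation of the source pdf

1. Compute $\hat\Phi(\xi)=T^{-1}\sum_t\exp(\xi^\top y_t)$.
2. Call $j$ feasible if $\sup_{\xi\in\Omega}|\Phi_{g_j}(f^\top\xi)\Phi_{P_j}(\xi)-\hat\Phi(\xi)|<\varepsilon$. If none is feasible, return $g_1$.
3. Let $r^*$ be the supremum of $r(f,P_j)$ over feasible $j$.
4. Return $g_j$ for the first feasible $j$ with $r(f,P_j)\ge r^*/2$.

The supremum in Eq. (8) is continuous in $(f,\Phi_P,\zeta)$. Thus $r$ is lower semicontinuous, and the estimator is measurable.

## Results

The following examples are analytical; no numerical experiments are reported.

### Gaussian mixture noise

Mohseni et al. (2014) simulate noise as a mixture of zero-mean isotropic Gaussians. Its transform is a function of $\xi^\top\xi$. For a real unit vector $e$ orthogonal to $f$, it therefore equals one at $\xi=\zeta(f+ie)$. Every direction is thus regular, at any noise power. By Theorem 1, regularity persists after adding finitely many independent interferers with entire transforms and lead-fields not parallel to $f$.

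If the source is uniform on $[-1,1]$, the common zeros in Eq. (6) are $i\pi k$ for integers $k\ne0$. Eq. (7) returns $\sinh z/z$, which is the exact source transform.

### Rates of convergence

For $\beta\ge2$, $A\ge2$ and $L$ large enough, Theorems 2 and 3 give the following orders for the risk (5).

| Source | Disturbance | Minimax risk |
|---|---|---|
| bounded | bounded | $(\log T)^{-2}$ |
| bounded | sub-Gaussian | $(\log T)^{-1}$ |
| bounded first moment | bounded | between $(\log T)^{-2}$ and $(\log\log T/\log T)^2$ |
| sub-Gaussian | sub-Gaussian | does not tend to zero |
| bounded | finitely many bounded moments | does not tend to zero |

## Summary and discussion

Under the stated tail conditions, two sensors and a generic lead-field determine the source pdf, however strong the disturbance and however many sources it contains. The direction-averaged error decreases logarithmically, and no estimator can avoid this over the classes considered.

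Two gaps remain. The upper bound in Case I is not shown to be sharp for $b>2$, and the bounds in Case II differ by a power of $\log\log T$. Algorithm 1 also requires the class parameters and an exhaustive search, so it is not a practical scanning method.

### Comparison to other related methods

Theorem 1 contains the noise-free identification of Mohseni et al. (2014), as shown at the end of Appendix A. It extends that identification to non-vanishing noise and linearly dependent lead-fields. Their polynomial rate does not conflict with Theorem 3, because at a fixed noise level it describes convergence to the blurred pdf.

Compared with Capitao-Miniconi et al. (2024), we dispense with independence between sensors. They need no tail condition on the noise and obtain a faster rate, so their theorem is not a special case of ours. Theorem 3 shows that, once independence is dropped, a slower rate and a tail condition stronger than any single moment bound are both unavoidable.

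## Appendix

Appendix A proves exact recovery, Appendix B the upper bounds, and Appendix C the lower bounds. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $N,a,b,\beta,A,B,L$. For the theorems of Hadamard, Jensen and Borel–Carathéodory, see Levin (1996).

### A. Exact recovery in the presence of noise

**Theorem 1.** *In model (1), suppose that $\Phi_P(\lambda)<\infty$ for all real $\lambda$.*

*(i) All but countably many unit vectors $f$ are regular for $P$. Regularity is preserved under finite independent sums. In model (2), $f$ is regular if no $f_j$ is parallel to it.*

*(ii) Suppose that $f$ is regular and $s$ has order less than two. Let $\mu(\zeta)$ be the smallest order of vanishing at $\zeta$ of the functions $z\mapsto\Phi_y(zf+w)$, $w\in f^\perp$. Then $\Phi_g=\Pi_\mu$.*

*(iii) Suppose that $f$ is regular and $\eta$ has order less than two. For real $w\in f^\perp$, the ratio $\Phi_y(zf+iw)/\Phi_y(zf)$, defined for small imaginary $z$, extends meromorphically to $\mathbb C$. Let $\mu(\zeta)$ be the largest order of a pole at $\zeta$ among these ratios. Then, outside a discrete set of real $u$,*

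$$\Phi_g(iu)=\frac{\Phi_y(iuf)\exp(-iu\,Ef^\top y)}{\Pi_\mu(iu)}.$$

**Proof.** (i) Suppose that uncountably many directions are not regular. Then $\Phi_P$ vanishes on hyperplanes $h_k^\top\xi=\zeta_k$, $k\ge1$, where the $\zeta_k$ are bounded and the $h_k$ are pairwise non-parallel real unit vectors converging to some $h$. Each $\zeta_k$ is non-zero, since $\Phi_P(0)=1$.

Choose a real vector $e$ outside countably many proper subspaces, so that $h^\top e\ne0$, all $h_k^\top e\ne0$, and the numbers $\zeta_k/h_k^\top e$ are distinct. These numbers form a bounded infinite set of zeros of the entire function $t\mapsto\Phi_P(te)$. This contradicts $\Phi_P(0)=1$.

A finite product of entire functions on a hyperplane vanishes identically only if one factor does. This proves the statement about sums. In model (2), the Gaussian factor has no zeros. If $f_j$ is not parallel to $f$, every hyperplane $\zeta f+f^\perp$ contains a point with $f_j^\top\xi=0$, where the $j$th factor equals one.

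(ii) By Eq. (6) and regularity, $\mu(\zeta)$ is the order of vanishing of $\Phi_g$ at $\zeta$. Hadamard's theorem gives $\Phi_g(z)=e^{\alpha_0+\alpha_1z}\Pi_\mu(z)$. The exponential factor is one, because $\Phi_g(0)=1$ and $\Phi_g'(0)=0$.

(iii) By Eq. (6), the ratio equals $\Phi_P(zf+iw)/\Phi_P(zf)$. An entire function on $f^\perp$ that vanishes at all purely imaginary points is zero. Hence, for each $\zeta$, regularity gives a real $w$ for which the numerator is non-zero at $\zeta$. Thus $\mu$ counts the zeros of $z\mapsto\Phi_P(zf)$.

Hadamard's theorem and $Ef^\top\eta=Ef^\top y$ now give $\Phi_P(zf)=\exp(zEf^\top y)\Pi_\mu(z)$. Substitute this into Eq. (6) with $w=0$. ■

To recover the noise-free case, suppose that $\eta$ lies in a subspace not containing $f$. Condition on $|y-ff^\top y|\le t$, for any $t$ giving positive probability. This event depends only on $\eta$, so $s$ keeps its law and its independence. The conditioned $\eta$ is bounded, because projection along $f$ is injective on the subspace.

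A vector $w_*$ orthogonal to the subspace with $f^\top w_*=1$ satisfies $\Phi_\eta(\zeta w_*)=1$ for all $\zeta$. Hence $f$ is regular, and part (iii) determines $g$ with no tail condition beyond the existence of its mean.

### B. Convergence analysis

**Theorem 2.** *For sufficiently small $c_0$ and all $T\ge3$, Algorithm 1 has the following properties.*

*(i) If $1\le a<2$ and $a\le b<\infty$, then for all $g\in\mathcal S_a$ and $P\in\mathcal N_b$,*

$$\int\mathrm{IMSE}_f(g,P)\,\omega(df)\le C(\log T)^{-\gamma(2-a)/b}.$$

*(ii) If $1\le b<2$, then for all $g\in\mathcal S_*$ and $P\in\mathcal N_b$,*

$$\int\mathrm{IMSE}_f(g,P)\,\omega(df)\le C\Big(\frac{\log\log T}{\log T}\Big)^{\gamma(2-b)/b}.$$

*(iii) If $P\in\mathcal N_b$ has the form (2), these bounds hold without averaging at every $f$ not parallel to any $f_j$. The constant then also depends on $q$ and the lead-fields.*

**Proof.** We need three lemmas. The first two use these facts about the logarithmic capacity of a compact set $K\subset\mathbb C$ (Ransford, 1995, Chapter 5).

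- **(C1)** Every probability measure $\nu$ on $K$ satisfies $\iint\log|z-z'|\,d\nu\,d\nu\le\log\operatorname{cap}K$.
- **(C2)** If $Q$ is a monic polynomial of degree $d\ge1$, then $\{|Q|\le t^d\}$ has capacity $t$.
- **(C3)** The image of $K$ under a 1-Lipschitz map into $\mathbb R$ has length at most $4\operatorname{cap}K$.

The first lemma is a form of Cartan's classical minimum modulus estimate.

**Lemma 1.** *Let $S,\lambda,\varrho>0$. Let $F$ be entire, with $|F(0)|\ge e^{-S}$ and $|F|\le e^S$ on $|z|\le4\varrho$. Then*

$$\operatorname{cap}\{|z|\le\varrho:\ |F(z)|\le e^{-(5+3\lambda)S}\}\le3\varrho e^{-\lambda}.$$

**Proof.** By Jensen's formula, $F$ has $d\le2S/\log2\le3S$ zeros $z_k$ in $|z|<2\varrho$. Let $F_0$ be $F$ divided by their Blaschke product for that disc. The function $S-\log|F_0|$ is non-negative and harmonic there, and is at most $2S$ at zero. Harnack's inequality gives $|F_0|\ge e^{-5S}$ on $|z|\le\varrho$.

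On this smaller disc, each Blaschke factor has modulus at least $|z-z_k|/(3\varrho)$. The set in the statement is therefore empty if $d=0$. Otherwise it lies in $\{\prod_k|z-z_k|\le(3\varrho e^{-\lambda})^d\}$, and (C2) applies. ■

The next lemma shows that few directions are nearly irregular. Its energy argument follows the idea of Kaufman's (1968) proof of the projection theorem.

**Lemma 2.** *Let $P\in\mathcal N_b$, $R\ge1$ and $\Lambda>0$. Let $\mathcal B$ be the set of unit vectors $f$ for which some $|\zeta|\le R$ satisfies*

$$|\Phi_P(\zeta f+w)|\le e^{-\Lambda R^b}\quad\text{for all }w\in f^\perp,\ |w|\le2R.$$

*Then $\omega(\mathcal B)\le Ce^{-c\Lambda}$.*

**Proof.** The measure $\omega$ is a mixture of uniform measures on great circles, and projection onto a plane preserves Eq. (3). It suffices to treat $N=2$.

Write $f_\theta=(\cos\theta,\sin\theta)^\top$. The set $\mathcal B$ is symmetric, so $\Theta=\{\theta\in[0,\pi]:f_\theta\in\mathcal B\}$ has length $\pi p$, where $p=\omega(\mathcal B)$. Assume $p>0$, and let $\nu$ be the uniform probability measure on $\Theta$. The pairs $(\theta,\zeta)$ satisfying the hypothesis form a compact set, so we can select $\zeta_\theta$ measurably.

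Use the coordinates $z=\xi_1+i\xi_2$ and $x=\xi_1-i\xi_2$, and write $F(z,x)=\Phi_P(\xi)$. For $|x|=R$, put

$$z_\theta(x)=2e^{i\theta}\zeta_\theta-e^{2i\theta}x .$$

The point with coordinates $(z_\theta(x),x)$ is $\zeta_\theta f_\theta+tf_{\theta+\pi/2}$, where $it=\zeta_\theta-e^{i\theta}x$. As $|t|\le2R$, we have

$$|z_\theta(x)|\le3R,\qquad |F(z_\theta(x),x)|\le e^{-\Lambda R^b}. \tag{9}$$

Let $S=B(1+9^b)R^b$. Then $|F|\le e^S$ for $|z|\le12R$ and $|x|\le R$. Since $F(0,0)=1$, the mean of $\log|F(0,x)|$ over $|x|=R$ is non-negative. Hence $|F(0,x)|\ge e^{-S}$ on at least half of that circle.

Define $\lambda$ by $(5+3\lambda)S=\Lambda R^b$. We show that $p\le9e^{-\lambda/2}$, which proves the lemma. We may assume $\lambda>0$. Consider

$$J(x)=\iint\log|z_\theta(x)-z_{\theta'}(x)|\,\nu(d\theta)\,\nu(d\theta').$$

We always have $J(x)\le\log(6R)$. Where $|F(0,x)|\ge e^{-S}$, Eq. (9), Lemma 1 with $\varrho=3R$, and (C1) give $J(x)\le\log(9R)-\lambda$. The mean $\bar J$ over the circle therefore satisfies

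$$\bar J\le\tfrac12\log(54R^2)-\lambda/2 .$$

For a lower bound, the mean of $\log|\alpha_0+\alpha_1x|$ is at least $\log(R|\alpha_1|)$. The integrand is bounded above, so Fubini's theorem gives

$$\bar J\ge\log R+\iint\log|2\sin(\theta-\theta')|\,d\nu\,d\nu .$$

For fixed $\theta'$, the inner integral is smallest when $\Theta$ is an interval centred at $\theta'$ modulo $\pi$. On that interval, $|2\sin t|\ge 2|t|\sin(\pi p/2)/(\pi p/2)$, so the inner integral is at least $\log(2\sin(\pi p/2))-1$. For $p\le2/3$ this is at least $\log(2.5p)-1$. For $p>2/3$ we use instead that the minimum increases with $p$ and equals

$$\log(\pi p)-1+\frac{2}{\pi p}\int_0^{\pi p/2}\log\frac{\sin t}{t}\,dt\ \ge\ \log(\pi p)-1+(1-\log\pi)=\log p .$$

Thus in both cases $\bar J\ge\log(2.5pR)-1$. Comparing the two bounds gives $p\le(e\sqrt{54}/2.5)e^{-\lambda/2}\le9e^{-\lambda/2}$. ■

The third lemma shows that an approximate common factor is nearly unique. Its first step is the standard $\bar\partial$ construction of a Bézout identity (Hörmander, 1967).

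**Lemma 3.** *Let $F,\tilde F$ be transforms of zero-mean real random variables of order $\rho\in[1,2)$ with constant $A_0$. Let $V,\tilde V:\mathbb C\to\ell^2$ be entire. Put $C_0=17A_0(1+4^\rho)+1$, and let $R\ge16$ and $0<\delta\le\exp(-C_0R^\rho)$. Suppose that $\|V\|\le1/\delta$ on $|\zeta|\le2R$, and that on $|\zeta|\le R$,*

$$\|V\|\ge\delta,\qquad\|\tilde V\|\ge\delta,\qquad\|FV-\tilde F\tilde V\|\le\delta^{10}.$$

*Then, with $M=R^{1-\rho/2}$ and $C=C(\rho,A_0)$,*

$$|F(iu)-\tilde F(iu)|\le C(u/M)^2|\tilde F(iu)|+C\delta^4\qquad(-M\le u\le M).$$

**Proof.** Put $\psi=\bar V/\|V\|^2$, so that $\psi^\top V=1$ and $(\bar\partial\psi)^\top V=0$. On $|\zeta|\le R$, Cauchy's estimate gives $\|V'\|\le1/(R\delta)$. Hence $\|\psi\|\le1/\delta$ and $\|\bar\partial\psi\|\le2/(R\delta^3)$. For $|\zeta|<R$, define

$$Y(\zeta)=\frac1\pi\int_{|z|<R}\frac{\psi(z)\,\bar\partial\psi(z)^\top}{\zeta-z}\,d^2z,\qquad G=\psi+(Y-Y^\top)V .$$

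Then $\bar\partial Y=\psi(\bar\partial\psi)^\top$. Since $\pi^{-1}\int_{|z|<R}|\zeta-z|^{-1}d^2z\le2R$, the Hilbert–Schmidt norm of $Y$ is at most $4\delta^{-4}$. It follows that

$$\bar\partial G=0,\qquad G^\top V=1,\qquad\|G\|\le9\delta^{-5}\le\delta^{-6}.$$

Set $H=G^\top\tilde V$ and $\Delta=F-\tilde FH=G^\top(FV-\tilde F\tilde V)$. Both are holomorphic, and

$$|\Delta|\le\delta^4,\qquad\|\tilde F(HV-\tilde V)\|=\|FV-\tilde F\tilde V-\Delta V\|\le2\delta^3 .$$

Apply Lemma 1 to $\tilde F$ with $\varrho=R$, $S=A_0(1+4^\rho)R^\rho$ and $\lambda=4$. By (C3), the moduli of the exceptional points form a set of length at most $12e^{-4}R<R/2$. So there is $R'\in(R/2,R)$ with $|\tilde F|\ge e^{-17S}\ge\delta$ on $|\zeta|=R'$. The maximum principle gives, inside this circle,

$$\|HV-\tilde V\|\le2\delta^2<\delta,\qquad|H|\le2e^{18S}.$$

As $\|\tilde V\|\ge\delta$, the function $H$ has no zeros there.

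The zero means give $H(0)=1-\Delta(0)$ and $H'(0)=-\Delta'(0)$. Thus $H=e^h$, with $|h(0)|\le2\delta^4$, $|h'(0)|\le2\delta^4/R$ and $\operatorname{Re}h\le CR^\rho$. By the Borel–Carathéodory inequality, the $k$th Taylor coefficient of $h$ has modulus at most $CR^\rho(R')^{-k}$. Therefore

$$|h(\zeta)|\le3\delta^4+CR^{\rho-2}|\zeta|^2\qquad(|\zeta|\le R/4).$$

Since $M\le\sqrt R\le R/4$, we get $|H(iu)-1|\le C\{\delta^4+(u/M)^2\}$ for $|u|\le M$. The claim follows from $F-\tilde F=\tilde F(H-1)+\Delta$ and $|\tilde F(iu)|\le1$. ■

We return to the theorem. By Eq. (4) the loss is bounded, so we may take $T$ large. Put $\rho=a$ in Case I and $\rho=b$ in Case II.

*Step 1: sampling error.* We claim that, uniformly in $f$,

$$E\sup_\Omega|\hat\Phi-\Phi_y|\le C\varepsilon^2. \tag{10}$$

In Case I,

$$E|\hat\Phi(\xi)-\Phi_y(\xi)|^2\le T^{-1}\Phi_y(2\operatorname{Re}\xi)\le T^{-1}e^{C(1+|\xi|^b)}.$$

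The mean value inequality on unit balls then gives $E\sup_\Omega|\hat\Phi-\Phi_y|^2\le T^{-1}e^{CR_T^b}$. This is at most $T^{-3/4}$ for small $c_0$.

In Case II, the Lipschitz constant of $\hat\Phi-\Phi_y$ on $i\mathbb R^N$ has expectation at most $2E|y|\le C$. The expected error at any one point is at most $T^{-1/2}$. A net of mesh $\varepsilon^2=T^{-1/(4N)}$ bounds the left side of Eq. (10) by $C\varepsilon^2+C\varrho_T^NT^{-1/4}\le C\varepsilon^2$.

Hence $\sup_\Omega|\hat\Phi-\Phi_y|<\varepsilon$ except with probability $C\varepsilon$. We work on this event. Let $(\tilde g,\tilde P)$ be the selected pair, and let $\tilde\Phi_y$ be its measurement transform. Members of the dense sequence close to $(g,P)$ are feasible. By lower semicontinuity of $r$,

$$r(f,\tilde P)\ge R:=r(f,P)/2,\qquad\sup_\Omega|\Phi_y-\tilde\Phi_y|\le2\varepsilon. \tag{11}$$

In Steps 2–4 we assume $R\ge16$ and put $M=R^{1-\rho/2}$.

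*Step 2: the vectors $V$ and $\tilde V$.* Let the columns of $W$ be a real orthonormal basis of $f^\perp$. Let $V(\zeta)$ be the sequence of Taylor coefficients of

$$x\mapsto\Phi_P(\zeta f+4R_TWx),\qquad x\in\mathbb C^{N-1},$$

and define $\tilde V$ in the same way from $\tilde P$.

By Parseval's identity on the unit torus, $\|V(\zeta)\|\le\sup_{|\xi|\le\varrho_T}|\Phi_P|$ for $|\zeta|\le R_T$. By the Cauchy–Schwarz inequality, the displayed function has modulus at most $2\|V(\zeta)\|$ for $|x|\le1/2$. Eqs. (8) and (11), with continuity, give $\|V\|,\|\tilde V\|\ge\delta$ on $|\zeta|\le R$.

For small $c_0$ we also have $\|V\|\le1/\delta$ on $|\zeta|\le2R$. Since $\rho\le b$, we likewise have $\delta\le\exp(-C_0R^\rho)$.

*Step 3: Case I.* Eq. (11) gives $\|\Phi_gV-\Phi_{\tilde g}\tilde V\|\le2\varepsilon\le\delta^{10}$ on $|\zeta|\le R$. By Lemma 3,

$$|\Phi_g(iu)-\Phi_{\tilde g}(iu)|\le C(u/M)^2|\Phi_{\tilde g}(iu)|+C\delta^3\qquad(|u|\le M). \tag{12}$$

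On this interval, $(|u|/M)^4\le(|u|/M)^{2\gamma}$. Plancherel's identity and Eq. (4) therefore give

$$\|\tilde g-g\|_2^2\le C(M^{-2\gamma}+M\delta^6+M^{-2\beta})\le CR^{-\gamma(2-\rho)}. \tag{13}$$

*Step 4: Case II.* We cancel the source by a cross-relation and then continue analytically, as in Gassiat et al. (2022). Put $\Psi(\zeta)=\Phi_P(\zeta f)$, $\tilde\Psi(\zeta)=\Phi_{\tilde P}(\zeta f)$ and

$$D(\xi)=\tilde\Psi(f^\top\xi)\Phi_P(\xi)-\Psi(f^\top\xi)\Phi_{\tilde P}(\xi).$$

For $\xi\in\Omega$ and $\zeta=f^\top\xi$,

$$|\Phi_g(\zeta)\Phi_{\tilde g}(\zeta)D(\xi)|=|\tilde\Phi_y(\zeta f)\Phi_y(\xi)-\Phi_y(\zeta f)\tilde\Phi_y(\xi)|\le4\varepsilon .$$

Both source transforms have modulus at least $1-A|\zeta|$. Hence $|D|\le16\varepsilon$ on the cube $i[-u_0,u_0]^N$, where $u_0=\min\{1,1/(2A)\}/\sqrt N$.

A polynomial of total degree $d\ge1$ that is bounded by one on this cube is bounded by $(C_1\varrho_T)^d$ on the complex ball $|\xi|\le\varrho_T$, where $C_1=3\cdot4^N/u_0$. Indeed, its tensor Chebyshev expansion has at most $(d+1)^N$ terms. Each coefficient has modulus at most $2^N$, and each basis polynomial is bounded by $(3\varrho_T/u_0)^d$ on the ball.

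Let $\varrho'=eC_1\varrho_T$. On $|\xi|\le\varrho'$ we have $|D|\le D_0:=2\exp\{2B(1+\varrho'^{\,b})\}$. The Taylor polynomial of degree $d$ differs from $D$ by at most $D_0(|\xi|/\varrho')^d$ when $|\xi|\le\varrho'/2$. The cube lies in the unit ball, so

$$\sup_{|\xi|\le\varrho_T}|D|\le16\varepsilon(C_1\varrho_T)^d+2D_0e^{-d}.$$

Take $d=\lceil\ell/(16N)\rceil$. For large $T$ we have $C_1\varrho_T\le\log T$, so the first term is at most $16T^{-1/(16N)}\log T$. For small $c_0$, the sum is at most $e^{-\ell/(20N)}=\delta^{10}$.

Thus $\|\tilde\Psi V-\Psi\tilde V\|\le\delta^{10}$ on $|\zeta|\le R$, and Lemma 3 gives

$$|\tilde\Psi(iu)-\Psi(iu)|\le C(u/M)^2|\Psi(iu)|+C\delta^4\qquad(|u|\le M).$$

At $\zeta=iu$ we have the identity

$$(\Phi_g-\Phi_{\tilde g})\Psi=(\Phi_y-\tilde\Phi_y)(\zeta f)+\Phi_{\tilde g}(\tilde\Psi-\Psi).$$

Consequently, Eq. (12) holds wherever $|\Psi(iu)|>\delta$.

To bound the remaining set, apply Lemma 1 and (C3) with $\varrho=M$ and $S=B(1+4^b)M^b$. Since $\delta\le\exp(-C_0R^b)$ and $R/M\ge M$, this set has length at most $CMe^{-cM}$. Its contribution to the loss is at most $CM^{-4}$. Eq. (13) therefore holds in Case II as well.

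*Step 5: averaging over the direction.* Including the case $R<16$ and the exceptional event, we have shown that

$$\mathrm{IMSE}_f(g,P)\le C\min\{1,r(f,P)^{-\gamma(2-\rho)}\}+C\varepsilon. \tag{14}$$

For $1\le t<R_T$, Lemma 2 with radius $t$ and $\Lambda=t^{-b}\log(1/(2\delta))$ gives

$$\omega\{f:r(f,P)\le t\}\le C\exp\{-c(R_T/t)^b\}.$$

Splitting at the levels $t=2^{-k}R_T\ge1$, the integral of Eq. (14) is at most

$$CR_T^{-\gamma(2-\rho)}\Big(1+\sum_{k\ge1}2^{k\gamma(2-\rho)}e^{-c2^{kb}}\Big)+C\varepsilon\le CR_T^{-\gamma(2-\rho)}.$$

This proves (i) and (ii).

*Step 6: independent sources.* Every term in Eq. (2) has order $b$ with constant $B$, because the other factors of $\Phi_P$ are at least one at real arguments. Choose a real unit vector $e\in f^\perp$ with all $f_j^\top e\ne0$, and put $\Gamma=2+2\max_j|f_j^\top f/f_j^\top e|$.

Let $|\zeta|\le R_0$ and $S=B\{1+(2\Gamma R_0)^b\}$. On the disc $|t|\le\Gamma R_0$, the $j$th factor of $\Phi_P(\zeta f+te)$ has log-modulus at most $S$. It equals one at $t=-\zeta f_j^\top f/f_j^\top e$, which lies within half the radius. The Poisson kernel at that point is at least $1/3$. By subharmonicity, the mean log-modulus of this factor on the boundary circle is at least $-2S$.

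The Gaussian factor satisfies $\log|\Phi_n(\xi)|\ge-\log\Phi_n(\operatorname{Im}\xi)\ge-S$. Summing, $|\Phi_P(\zeta f+te)|\ge e^{-2qS}$ at some point of the circle. Take $R_0=c'R_T$, with $c'$ small in terms of $q$ and $\Gamma$. For large $T$ this gives $r(f,P)\ge c'R_T$, and Eq. (14) proves (iii). ■

### C. Lower bounds

**Theorem 3.** *Let $A\ge2$, $B>0$ and $L\ge L_0(\beta)$, for a suitable constant $L_0(\beta)$.*

*(i) If $1\le a\le b\le2$, then for all large $T$,*

$$\mathcal R_T(\mathcal S_a\cap\mathcal S_*,\mathcal N_b)\ge c(\log T)^{-\gamma(2-a)/b}.$$

*(ii) For $J\ge1$, let $\mathcal M_J$ contain the zero-mean laws with $E|\eta|^J\le B$. Then $\inf_T\mathcal R_T(\mathcal S_1,\mathcal M_J)>0$.*

Part (i) matches Theorem 2(i) when $b\le2$. With $a=b<2$ it matches Theorem 2(ii) up to a power of $\log\log T$. With $a=b=2$ it rules out uniform consistency.

**Proof.** We move a small component between the source and the disturbance, in the spirit of lower bounds for an unknown noise variance (Matias, 2002). The difficulty is that the prior on disturbances must not depend on $f$.

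Let $\mathcal K$ be the set of power series $K(z)=\sum_\alpha K_\alpha z^\alpha$ in $N$ variables, over multi-indices of even degree $|\alpha|\ge2$, with real coefficients satisfying $|K_\alpha|\le\varepsilon_04^{-|\alpha|}$. Choose $\varepsilon_0$ so that every such $K$ has Hessian norm at most $\vartheta=1/(100N)$ on the polydisc $\max_j|z_j|\le2$. For an integer $m$, put $H(z)=z^\top z/2+K(z)$ and

$$p_K(x)=\Big(\frac m{2\pi}\Big)^N\int_{[-1,1]^N}\exp\{m(H(iw)-iw^\top x)\}\,dw. \tag{15}$$

This function is real and even. A saddle-point argument shows that it is positive near the origin.

**Lemma 4.** *For $m\ge m_0(N)$, $K\in\mathcal K$ and $|x|\le1/4$,*

$$\tfrac12e^{-m|x|^2}\le(2\pi/m)^{N/2}p_K(x)\le2e^{-m|x|^2/4}.$$

**Proof.** By the contraction principle, there is a real $\lambda=x-\nabla K(\lambda)$ with $|\lambda|\le2|x|$. Then $|\lambda-x|\le2\vartheta|x|$, and

$$I:=\lambda^\top x-H(\lambda)=\tfrac12|x|^2-\tfrac12|\lambda-x|^2-K(\lambda)\in[\,|x|^2/4,\ |x|^2\,].$$

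Shift the contour in Eq. (15) from $iw$ to $\lambda+iw$, one coordinate at a time. On each of the $2N$ side faces, $|\operatorname{Re}z|\le0.26$ and $|\operatorname{Im}z|\ge1$. There $\operatorname{Re}(H(z)-z^\top x)\le-1/3$, so these faces contribute at most $Cm^Ne^{-m/3}$.

On the shifted contour, the exponent is $m\{-I-|w|^2/2+\tau(w)\}$ with $|\tau(w)|\le\vartheta|w|^2/2$. Its contribution is $(m/2\pi)^{N/2}e^{-mI}(1+\tau_0)$, where

$$|\tau_0|\le(1-\vartheta)^{-N/2}-1+2Ne^{-m/2}\le1/4 .$$

Since $I\le1/16$, the side faces are negligible for large $m$. ■

*The disturbances.* Set $m=\lceil4000\log T\rceil$, $R=m^{1/b}$ and $d=\lfloor R^a\rfloor\le m$. Let $q_K=p_K\mathbf 1_{\{|x|\le1/8\}}$. By Lemma 4, $q_K\ge0$ and $\int q_K\ge c$. Let $X_K$ have pdf proportional to $q_K$. It has zero mean, and

$$E\exp\{\lambda^\top(m/R)X_K\}\le\min\{Ce^{R^{b-2}|\lambda|^2},\ e^{R^{b-1}|\lambda|}\}\le Ce^{|\lambda|^b}.$$

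The last step uses the first bound for $|\lambda|\le R$ and the second otherwise. By Jensen's inequality, there is a constant $\theta\in(0,1]$ such that the law $P_K$ of $\theta(m/R)X_K$ belongs to $\mathcal N_b$ for every $K$.

Let $\nu$ be the prior on $\mathcal K$ with independent, uniformly distributed coefficients.

*Hiding a component in any direction.* Let $U$ be $\kappa/m$ times a sum of $d$ independent random signs, where $\kappa\le1/32$ is a small constant. Define

$$K^f(z)=(d/m)\log\cosh(\kappa f^\top z).$$

Since $|\log\cosh z|\le1$ for $|z|\le1$, Cauchy's estimate gives $|K^f_\alpha|\le(\kappa\sqrt N)^{|\alpha|}$. Put $\mathcal K_f=\{K\in\mathcal K:K+K^f\in\mathcal K\}$. For small $\kappa$ and every $f$,

$$\nu(\mathcal K_f)\ge1-\frac1{2\varepsilon_0}\sum_{|\alpha|\ge2}(4\kappa\sqrt N)^{|\alpha|}\ge\frac12. \tag{16}$$

Translation by $K^f$ carries the restriction of $\nu$ to $\mathcal K_f$ onto its restriction to $\mathcal K_f+K^f$, as can be checked coordinate by coordinate.

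For $K\in\mathcal K_f$, Eq. (15) gives the exact identity $Ep_K(x-fU)=p_{K+K^f}(x)$. As $|U|\le1/32$, the functions $Eq_K(x-fU)$ and $q_{K+K^f}(x)$ agree for $|x|\le3/32$ and vanish for $|x|>5/32$. In between, Lemma 4 bounds both by $Cm^{N/2}e^{-m/1024}$. After normalisation, the total variation distance satisfies

$$\mathrm{TV}(X_K+fU,\ X_{K+K^f})\le Ce^{-m/2000}\le CT^{-2}. \tag{17}$$

*The sources.* Let $U'=\theta(m/R)U$. Its variance is $v=\theta^2\kappa^2d/R^2$, which is of exact order $R^{a-2}$. Put $M=v^{-1/2}\ge1/\kappa$. Fix an even, infinitely differentiable pdf $h$ supported in $[-1,1]$. Define

$$g^{(0)}(x)\propto h(x)\big(1+\tfrac12M^{-\beta}\cos Mx\big),$$

and let $g^{(1)}$ be its convolution with the law of $U'$. Neither pdf depends on $f$.

Up to a normalising factor in $[2/3,2]$, the characteristic function of $g^{(0)}$ is

$$\Phi_h(iu)+\tfrac14M^{-\beta}\{\Phi_h(i(u-M))+\Phi_h(i(u+M))\}. \tag{18}$$

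Hence both pdfs satisfy Eq. (4) with a constant $L_0(\beta)$. They are even and have $E|s|\le2$. Their log-transforms at real $\lambda$ are at most

$$|\lambda|+\min\{R^{a-2}\lambda^2,\ R^{a-1}|\lambda|\}\le2(1+|\lambda|^a).$$

So both belong to $\mathcal S_a\cap\mathcal S_*$.

For $|u|\le M$,

$$1-\Phi_{U'}(iu)=1-\cos^d\!\big(u\sqrt{v/d}\big)\ge1-e^{-vu^2/2}\ge\tfrac14(u/M)^2 .$$

The characteristic function of $g^{(0)}$ is at least $1/2$ on $[-1,1]$. By Eq. (18) and the rapid decay of $\Phi_h(iu)$, it is at least $cM^{-\beta}$ on $[M-1,M]$ when $\kappa$ is small. Plancherel's identity gives

$$\|g^{(0)}-g^{(1)}\|_2^2\ge c(M^{-4}+M^{-2\beta})\ge c(\log T)^{-\gamma(2-a)/b}. \tag{19}$$

*Proof of (i).* Fix $f$ and $K\in\mathcal K_f$. By Eq. (17), the sample laws under $(g^{(1)},P_K)$ and $(g^{(0)},P_{K+K^f})$ are within total variation $C/T\le1/2$. Le Cam's two-point argument shows that every estimator satisfies

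$$\mathrm{IMSE}_f(g^{(1)},P_K)+\mathrm{IMSE}_f(g^{(0)},P_{K+K^f})\ge\tfrac14\|g^{(0)}-g^{(1)}\|_2^2 .$$

Integrate over $\mathcal K_f$, translate the second term, and use Eq. (16). This gives

$$\sum_{k=0}^1\int_{\mathcal K}\mathrm{IMSE}_f(g^{(k)},P_K)\,\nu(dK)\ge\tfrac18\|g^{(0)}-g^{(1)}\|_2^2 .$$

The prior and the two pdfs do not depend on $f$. We may therefore integrate over $\omega$ and exchange the integrals. The supremum in Eq. (5) is then at least $\|g^{(0)}-g^{(1)}\|_2^2/16$, and Eq. (19) proves (i).

*Proof of (ii).* Constants may now depend on $J$. Let $\varphi$ be an even Schwartz pdf on $\mathbb R^N$ whose Fourier transform $\hat\varphi$ is supported in $[-1/2,1/2]^N$. Let $\chi$ be the pdf proportional to $(1+|x|)^{-J-N-1}$, and put $p_0=\varphi*\chi$.

Derivatives of any fixed order of $w^\alpha\hat\varphi(w)$ are bounded uniformly in $\alpha$. Hence $\int|\partial^\alpha\varphi|(1+|x|)^{J+N+1}dx\le C$ for all $\alpha$. Using $1+|x|\le(1+|x-x'|)(1+|x'|)$, we obtain

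$$|\partial^\alpha p_0|\le C\chi\le C'p_0\quad\text{for all }\alpha .$$

Write $e^{K(z)}=\sum_\alpha e_\alpha z^\alpha$, and replace Eq. (15) by $p_K=\sum_\alpha e_\alpha\partial^\alpha p_0$. For small $\varepsilon_0$, the sum $\sum_{\alpha\ne0}|e_\alpha|$ is small uniformly in $K$, so $p_0/2\le p_K\le2p_0$. Thus $p_K$ is an even pdf, with characteristic function $e^{K(iw)}\Phi_{p_0}(iw)$ and uniformly bounded $J$th moment.

Let $X_K$ have this pdf, and take $m=d=R=1$ in the definitions of $U$, $U'$ and $K^f$. Then $X_K+fU$ and $X_{K+K^f}$ have the same law for $K\in\mathcal K_f$. Choose $\theta$ so that every $\theta X_K$ has its law in $\mathcal M_J$. The preceding argument applies with zero total variation and with two distinct pdfs in $\mathcal S_1$ that do not depend on $T$. ■
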